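# The Price of Projection Search in the Shindler–Wong–Meyerson k-means Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming k-means algorithm of Shindler, Wong and Meyerson gives a constant approximation with $\kappa=\Theta(k\log n)$ facilities. Its fast variant sorts the facilities along one random direction and compares each point only with its two neighbors in that list. We determine how accurate this variant can be made by tuning it.

Let $\gamma=\log_{3/2}2=1.709\ldots$, let $\log n\le k\le(\log n)^{O(1)}$, and let $\kappa=k(\log n)^\mu$ with $0<\mu<\gamma$. For every growth rate $\beta\ge2$ of the facility cost and every order of consolidating facilities, we construct a planar stream, fixed in advance, on which the service cost exceeds the optimum by a factor $2^{\Omega((\log n)^{(\gamma-\mu)/(\gamma+1)})}$. For a suitable rate and order, we match this up to a factor $O(\log\log n)$ in the exponent. In particular, with $k\log n$ facilities the ratio is not even polynomial in $k\log n$. With the same rate and order, a polynomial ratio is restored by keeping $k(\log n)^\gamma$ facilities, or by checking three neighbors on each side.

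## 1 Introduction

We prove nearly matching lower and upper bounds for a fast streaming algorithm for Euclidean k-means. The input is a sequence of $n$ points, and the task is to choose $k$ centers minimizing the sum of squared distances from the points to their nearest centers. We write $OPT$ for the minimum. A streaming algorithm reads the sequence once and keeps only a short summary. Logarithms are base 2 unless indicated.

Shindler, Wong and Meyerson [13] summarize the stream by at most $\kappa$ weighted *facilities*. A point at squared distance $\delta$ from the nearest facility opens a new one with probability $\min(1,\delta/f)$, where $f$ is the *facility cost*. Whenever there are too many facilities, $f$ is multiplied by $\beta$ and the facilities are consolidated. For suitable $\beta$ and $\kappa=\Theta(k\log n)$, this yields a constant approximation.

Finding the nearest facility is the bottleneck. The fast implementation in [13] therefore keeps the facilities sorted by their inner product with one random vector, and measures distances only to the two facilities on either side of the new point. This takes $O(\log\kappa)$ comparisons and works well in their experiments. Their Theorem 4 concerns searches with bounded expected error, and they prove no approximation ratio for this particular search.

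One might expect the projection to cost a factor polynomial in $k$, as it does offline [4]. We show that at $\kappa=k\log n$ it costs more than any polynomial in $k\log n$.

### 1.1 Our Contributions

Let $\gamma=\log_{3/2}2$, and suppose that $\log n\le k\le(\log n)^{O(1)}$. With the setting $\kappa=k\log n$ suggested in [13], the best ratio that tuning can guarantee for the fast variant in the plane is

$$2^{(\log n)^{\log_3(4/3)+o(1)}},\qquad \log_3(4/3)=0.2618\ldots$$

Here tuning means choosing $\beta\ge2$ and the order in which facilities are consolidated. We assume that the initial facility cost is at most $OPT$. More generally, for $\kappa=k(\log n)^\mu$ with $0<\mu<\gamma$, the exponent of $\log n$ is $(\gamma-\mu)/(\gamma+1)$. At $\mu=\gamma$ the ratio becomes polynomial in $k\log n$.

The lower bound uses no adaptive adversary. During consolidation the algorithm moves each facility to the centroid of its points, and which points those are depends on the random vector. We arrange for this step to place a facility almost exactly behind an optimal center, as seen by the projection. The loss survives any final step that chooses centers in the convex hull of the summary and of small uniform samples, including the ball k-means step of [13].

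Our upper bounds use a large $\beta$ and consolidate the heaviest facilities first. They allow arbitrary dependence between the facilities and the random vector. They also show that checking three neighbors on each side gives a polynomial ratio with $k\log n$ facilities.

### 1.2 Previous Work

The opening rule is Meyerson's algorithm for online facility location [11]. Charikar, O'Callaghan and Panigrahy [5] used it for streaming k-median, and Braverman et al. [3] extended that approach to k-means. The algorithm of [13] simplifies [3], and a variant of it is part of Apache Mahout [1]. Nearest neighbor search through sorted random projections was studied by Kleinberg [10]. We know of no earlier worst-case analysis of the combination used in [13].

The closest positive result is by Charikar, Henzinger, Hu, Vötsch and Waingarten [4]. They obtain an offline $\tilde O(k^4)$ approximation by clustering a one-dimensional Gaussian projection. We borrow their observation that contraction needs to be controlled only between optimal centers. Our lower bound shows that no polynomial guarantee of this kind carries over to the streaming variant with $k\log n$ facilities.

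Lower bounds for online facility location [11, 8] approach a center through shrinking scales with growing multiplicities, and gain one facility per scale. Ours is a branching version of this idea, in which the number of facilities doubles at each scale.

Hardt and Woodruff [9] attack linear sketches by learning their randomness from their answers. Cohen, Gribelyuk, Manurangsi and Stemmer [6] show that with exact search, adaptivity changes the expected cost of Meyerson's algorithm by only $O(\log\Delta/\log\log\Delta)$, where $\Delta$ is the aspect ratio. Our stream observes nothing, and the harmful dependence is created by the algorithm itself.

Coreset methods achieve ratio $1+\varepsilon$ in small space [7]. Our lower bound thus concerns the algorithm of [13], rather than streaming k-means in general.

## 2 Algorithm and Theory

Algorithm 1 restates the fast variant with a search width $s$. The version in [13] has $s=1$, $f_0=1/(k(1+\log n))$, and $g$ uniform in $[0,1)^d$.

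**Algorithm 1** Streaming k-means with projection search

```
Draw g and put p(x) = g·x.  Set f ← f₀ and K ← ∅.
for each stream point x:
    INSERT(x, 1)
    while |K| > κ and unread points remain:
        f ← βf
        Turn each facility into an item located at the centroid
            of its group, with weight equal to the group's size
        Set K ← ∅ and INSERT these items one at a time
Reduce K to k centers

INSERT(x, w):
    The candidates are the s nearest facilities on each side
        of p(x) in the list K sorted by p
    δ ← least squared distance from x to a candidate (∞ if none)
    With probability min(1, wδ/f), open a facility at x
    Otherwise add the points of x to the closest candidate's group
```

A *phase* is the period during which $f$ has a given value. It processes *items*: first the *old items* produced by consolidation, and then stream points. It ends when it has opened $\kappa+1$ facilities. Facilities do not move within a phase. The *service cost* is the sum of squared distances from the points to the facilities of their groups.

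The pseudocode of [13] does not specify the order of the old items. An *order rule* is any way of choosing it from the history of the run. Almost surely, distinct locations arising in a run have distinct projections. A facility located at $x$ itself counts as a candidate.

For the lower bound, we call the last step *convex* if its centers lie in the convex hull of the facilities, the centroids of their groups, and at most $n/200$ uniform samples from each group. This includes running Lloyd's algorithm or k-means++ on the summary, followed by ball k-means on such samples.

**Theorem 1.** *Fix $0\le\mu<\gamma$. Let $\log n\le k\le(\log n)^{O(1)}$ and $k\le\kappa=O(k(\log n)^\mu)$, with $n$ sufficiently large. Let $s=1$, let $g$ have any density on $\mathbb R^2$, and take any $f_0>0$, any $\beta\ge2$, any order rule and any convex last step. There is a stream of $n$ points in the plane, with $OPT\ge f_0$, on which with probability at least $0.9$ both the service cost and the cost of the output centers are at least*
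$$2^{\Omega\left((\log n)^{(\gamma-\mu)/(\gamma+1)}\right)}\cdot OPT.$$

The exponent $\gamma$ has the following explanation. Suppose that facilities at distance $h$ from an optimal center leave a gap of unit width near its projection. To hit the gap without knowing $g$, a stream at distance $h'\ll h$ from the center tries about $h'$ locations. Repeating each location $f/h^2$ times forces an opening in the gap, and adds about $f h'^3/h^2$ to the optimum. This is negligible if $h'$ is somewhat below $h^{2/3}$.

The same points split all such gaps at once, so the number of gaps doubles while $\log h$ shrinks by a factor $2/3$. Starting from $h=n^{\Omega(1)}$, we get about $2^{\log_{3/2}\log n}=(\log n)^\gamma$ facilities from a single cluster.

The next theorem shows that this construction is essentially the best possible. For the upper bounds, $g$ is either standard Gaussian or uniform in $[0,1)^d$. Put
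$$B=\lceil\kappa\log n\rceil\ \text{ in the Gaussian case},\qquad B=d\lceil\kappa\log n\rceil\ \text{ in the uniform case}.$$
The *tuned algorithm* uses $\beta=B^{14}$ and inserts old items in order of decreasing weight.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $s=1$ and $Ck\le\kappa\le n$. On every stream of $n$ points in $\mathbb R^d$, with probability at least $0.9$ the tuned algorithm has service cost at most*
$$B^{O(1+Q)}(OPT+f_0),\qquad\text{where } Q=\left(\frac{k(\log n)^\gamma}{\kappa}\right)^{1/(\gamma+1)}.$$

If the service cost is $S$, an $\alpha$-approximate clustering of the weighted facilities costs $O(\alpha)(S+OPT)$ on the stream, by two applications of the squared triangle inequality. Hence Theorem 2 also bounds the cost after the batch step.

For polylogarithmic $\kappa$ in the plane, $\log B=O(\log\log n)$. The exponents in Theorems 1 and 2 then agree up to this factor. For $\mu=1$ we have $(\gamma-1)/(\gamma+1)=\log_3(4/3)$. Proofs of all the theorems are in the appendix.

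## 3 Approximate Nearest Neighbor

The lower bound works because the number of facilities can double from one scale to the next, while the logarithm of the scale shrinks only by a factor $3/2$. With $s$ candidates on each side, facilities opened at the same scale are separated by at least $s$ older ones. The growth factor drops from $2$ to $1+1/s$, which is below $3/2$ when $s=3$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $s=3$ and $k\max(C,\log n)\le\kappa\le n$. On every stream of $n$ points in $\mathbb R^d$, with probability at least $0.9$ the tuned algorithm has service cost at most $B^{O(1)}(OPT+f_0)$.*

The wider search computes six distances instead of two, and still takes $O(d+\log\kappa)$ time per item.

## 4 Discussion of Results

Our bounds are asymptotic. The lower bound becomes significant only for very large $n$, so it does not conflict with the experiments in [13]. We have not optimized the polynomials in the upper bounds, and we make no claim about implementations with a different search structure.

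Theorem 1 holds for every $\beta\ge2$ and every order rule, whereas Theorems 2 and 3 concern one choice. They identify the best achievable behavior, and other choices may be worse. Appendix D gives a weaker upper bound for consolidation in sorted order. We leave open the ratio for constant $\beta$, the ratio for constant $k$, and the effect of drawing a new vector in every phase.

## A Proof of Theorem 1

We drive $f$ far above $OPT$ and then present one point that needs its own center. The stream is random, but independent of $g$ and of the algorithm's coins. We fix it by averaging at the end.

### A.1 The stream

For a sufficiently small constant $c_0>0$, put
$$P=\left\lfloor c_0(\log n)^{(\gamma-\mu)/(\gamma+1)}\right\rfloor,\qquad D=\left\lfloor \frac{k}{25P}\right\rfloor .$$
Since $k\ge\log n$, we have $D=\Theta(k/P)$. Let $T$ be the least integer with $D2^{T-1}>\kappa$. Define
$$A=100k2^T,\qquad H=2^P(2A)^T,\qquad h_t=H^{2(3/2)^{T-t}-1}\quad(0\le t\le T).$$
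Then $h_T=H$, and for $1\le t\le T$,
$$h_{t-1}^2=Hh_t^3,\qquad h_{t-1}\ge2h_t. \tag{1}$$
Finally, put
$$N=\lceil h_0\rceil,\quad F_1=10^4\kappa N,\quad F_2=100\kappa^3F_1,\quad F_3=2^PF_2,\quad \lambda=\frac{2N}{F_3+2N},\quad \varepsilon=\frac\lambda N .$$

Rescaling the stream is equivalent to rescaling $f_0$. We may therefore choose units in which $f_0=F_2\beta^{-j}$ for an integer $j$ as large as we wish. In particular, we can ensure $f_0\le1$ and $f_0\le OPT$.

The points belong to at most $k$ *sites*, each described in its own coordinates. Site $i$ is translated by $(i\Lambda,0)$, where $\Lambda$ is very large.

Of these sites, $G=7PD$ are *gadgets*. They form $P$ batches, and each batch has $D$ gadgets in each of the seven rotations by $0,\pi/7,\dots,6\pi/7$. Note that $3G+4\le k$.

A gadget has three *anchors*, at $(0,0)$ and $(\pm1,-3)$, and a *focus*, at $(0,-3\lambda)$. Its *fine coordinates* have their origin at the focus and unit length $\varepsilon$.

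The stream has six stages.

1. Present $F_3$ copies of each anchor of each gadget.
2. At a new site, present $\kappa+1$ collinear points with spacing $\sqrt{F_1}$.
3. In each gadget, present the points $(j/N,0)$ for integers $|j|\le2N$.
4. At a new site, present $\kappa+1$ collinear points with spacing $\sqrt{F_2}$.
5. Batch by batch, present the *burst* of each gadget, defined below.
6. At a new, rightmost site, present copies of one point $z$ until the stream has length $n-1$. Finish with $q=z+(\sqrt{F_3}/10,\,0)$.

A burst has levels $t=1,\dots,T$. Put $\tau_t=(2A)^{1-t}$, and choose an independent offset $\xi_t$ uniformly from $[0,\tau_t)$. In fine coordinates, level $t$ visits the locations
$$(x,h_t),\qquad x\in(\xi_t+\tau_t\mathbb Z)\cap[-h_t,h_t],$$
in increasing order of $x$. It presents $M_t=\lceil4AF_3/(\varepsilon h_{t-1})^2\rceil$ copies of each.

**Lemma 1.** *For every choice of the offsets, $OPT\le3\kappa^3F_2$, and stages 1–5 contain at most $n/3$ points.*

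*Proof.* Level $t$ has at most $3h_t/\tau_t$ locations, each at squared distance at most $2(\varepsilon h_t)^2$ from the focus. Also $M_t\le8AF_3/(\varepsilon h_{t-1})^2$. By (1), serving a burst from its focus costs at most
$$\sum_{t=1}^T\frac{48AF_3h_t^3}{\tau_th_{t-1}^2}=\frac{48F_3}{H}\sum_{t=1}^TA(2A)^{t-1}\le48F_2 .$$

In each gadget, place centers at the focus and at $(\pm1,-3)$. The copies of $(0,0)$ cost $9\lambda^2F_3\le N$, and the points of stage 3 cost at most $25N$. Place one center in each of the sites of stages 2 and 4, and one at each of $z$ and $q$. These $3G+4\le k$ centers cost at most $49kF_2+2\kappa^3F_2\le3\kappa^3F_2$.

Every burst point is at distance at least $\varepsilon\ge1/F_3$ from the focus, so a burst has at most $48F_2F_3^2$ points. Since $N\ge H\ge2^P\kappa$, stages 1–5 have $N^{O(1)}$ points.

We have $2^T=O(P(\log n)^\mu)$ and $\log H=P+O((\log\log n)^2)=O(P)$. Using $(3/2)^T=(2^T)^{1/\gamma}$ gives
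$$\log N=O\!\left(P^{1+1/\gamma}(\log n)^{\mu/\gamma}\right)=O\!\left(c_0^{1+1/\gamma}\log n\right).$$
The length bound follows when $c_0$ is small enough. □

### A.2 Sites do not interact

In the *ideal run*, distances between different sites are treated as infinite. The first item of each site in each phase opens, and every other item uses only its neighbors within its own site.

**Lemma 2.** *For sufficiently large $\Lambda$, the actual and ideal runs agree with probability at least $0.99$.*

*Proof.* Let $\Delta$ bound the diameter of every site. Let $f^*$ be the first value $f_0\beta^j$ that is at least $200n\Delta^2$. Choose $\Lambda$ so that the convex hulls of the sites are more than $\sqrt{f^*}$ apart, and so that their projections are disjoint with probability at least $0.995$. This is possible because the first coordinate of $g$ is almost surely nonzero.

When the projections are disjoint, the runs agree as long as $f\le f^*$. In the phase with cost $f^*$, the probability that any item other than the first of its site opens is at most $n\Delta^2/f^*\le0.005$. If none does, this phase has at most $k\le\kappa$ facilities and is the last. □

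From now on we analyze the ideal run. We regard the consolidations triggered by a stage as part of that stage.

### A.3 The centroid step aligns a facility with the focus

Call a gadget *aligned* if, in its coordinates, $p(x_1,x_2)$ is an affine function of $x_1+\theta x_2$ for some $|\theta|\le1/4$. Since $\tan(\pi/14)<1/4$, every batch has at least $D$ aligned gadgets. Within such a gadget we use $x_1+\theta x_2$ as the projection, which does not change the candidates.

An aligned gadget is *primed* if it has exactly three facilities, placed as follows. Two are within $1/100$ of the anchors $(\pm1,-3)$. The third, in fine coordinates, has height $3N$ and projection in $[-\frac12,\frac12]$.

**Lemma 3.** *With probability at least $0.98$, we have $f>F_2$ after stage 4, and every aligned gadget is primed when its burst begins, unless $f>F_3$ by then.*

*Proof.* Since $f_0\le1$, stage 1 opens exactly one facility at each anchor, with weight $F_3$. While $f\le F_3$, three items of weight at least $F_3$ at mutual distance at least $1$ all reopen with certainty, in any order.

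While $f\le F_1$, every point of stage 2 opens in every phase that processes it. Thus $f>F_1$ after stage 2. If the phase with $f=F_2$ is reached during stage 2, it opens a second facility in that site with probability at most $\kappa\cdot\kappa^2F_1/F_2=0.01$. Otherwise it has at most $3G+1\le\kappa$ facilities. So with probability at least $0.99$, stage 3 starts with $F_1<f\le F_2$.

Stage 3 has at most $5N$ points per gadget, each with $\delta\le18$. The probability that any of them opens is at most $90GN/F_1\le0.01$. Suppose that none does.

In an aligned gadget, the outer anchors project to the endpoints of the interval
$$W=(-1-3\theta,\ 1-3\theta),\qquad\text{where}\quad 0\in W\subseteq[-7/4,\,7/4].$$
A point $(x,0)$ with $x\in W$ has the origin as a candidate. It joins the origin, since the other anchors are at distance at least $3$. A point with $x\notin W$ does not have the origin as a candidate.

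Thus exactly $2N$ points join the origin. Their mean is $(-3\theta+\eta,\,0)$ with $|\eta|\le1/(2N)$. The centroid of this group is therefore
$$y=\lambda(-3\theta+\eta,\ 0).$$
The focus has projection $-3\lambda\theta$. In fine coordinates, $y$ has height $3N$ and projection $N\eta\in[-\frac12,\frac12]$. Each of the three centroids is within $5N\sqrt{18}/F_3<1/100$ of its anchor.

Stage 4 forces $f>F_2$, by the argument used for stage 2. At least one consolidation therefore follows stage 3. From then until its burst, the gadget has exactly these three centroids as facilities after each consolidation, provided that $f\le F_3$. □

### A.4 A burst doubles the gaps

**Lemma 4.** *Suppose that a gadget is primed and $f\le F_3$ when its burst begins. Conditioned on the past, with probability at least $1-2^T/A$, either a phase ends during the burst or the gadget has at least $2^{T-1}$ facilities after it.*

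*Proof.* Use fine coordinates, and follow the run until the burst or the phase ends. A *gap* is the interval between the projections of two consecutive facilities of the gadget.

The two outer facilities project to opposite sides of $[-3,3]$, because their unscaled projections differ from that of the focus by at least $1/5$. All three initial facilities are at distance at least $h_0$ from every burst point. By (1), every facility present at the start of level $t$ is at distance at least $h_{t-1}/2$ from every point of level $t$.

Consider a gap $(u,v)$ at the start of level $t$, with $u\in[-1,2]$ and $v-u\ge2\tau_t$. The level's locations have increasing projections with spacing $\tau_t$, and they extend beyond $[-3,3]$ on both sides. The first location beyond $u$ projects to $u+\zeta$, where $\zeta$ is uniform in $(0,\tau_t)$.

Until a copy of this location opens, its candidates are the two ends of the gap. Each copy then opens with probability at least $(\varepsilon h_{t-1})^2/(4F_3)$. So the probability that all $M_t$ copies fail to open is at most $e^{-A}\le1/A$. The probability that $\zeta<\tau_t/A$ is $1/A$.

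Outside these two events, the gap is *split*. At the end of the level, the gap to the left of the new facility has length $\zeta\ge\tau_t/A$. The gap to its right has length at least $\tau_t$, since it ends at $v$ or at a later location of the level. Both lengths are at least $\tau_t/A=2\tau_{t+1}$.

At level 1, split the gap to the right of the middle facility and keep only the left piece, which lies in $[-1,2]$. At each later level, split every kept gap and keep both pieces. This uses $2^{T-1}$ splits and leaves $2^{T-1}$ distinct gaps. A union bound completes the proof. □

### A.5 Completing the proof

The failure probabilities in Lemma 4 sum to at most $G2^T/A\le0.01$. Suppose that none of these failures occurs, and that the conclusion of Lemma 3 holds.

If a batch begins with $f\le F_3$, a phase must end during it. Otherwise its aligned gadgets would hold at least $D2^{T-1}>\kappa$ facilities. Each such batch therefore at least doubles $f$. After all $P$ batches, $f\ge2^PF_2=F_3$.

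By Lemma 1, stage 6 creates a facility at $z$ with weight at least $n/2$. The point $q$ joins it with probability at least $0.99$. With probability at least $0.99$, the samples from this group then miss $q$.

In that case, all facilities, centroids and samples lie in a half-plane at distance at least $\|q-z\|/2$ from $q$. The service cost and the output cost are both at least
$$\frac{F_3}{400}\ \ge\ \frac{2^P}{1200\,\kappa^3}\,OPT\ =\ 2^{\Omega(P)}\,OPT .$$

Including Lemma 2, the total failure probability is at most $0.06$. Some fixed choice of the offsets does at least as well, which proves Theorem 1. □

## B Proof of Theorem 2

We treat both search widths together. For $L\ge2$, define
$$\Phi_1(L)=L^\gamma\log L,\qquad\Phi_3(L)=L\log L .$$

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $s\in\{1,3\}$, let $C_1k\le\kappa\le n$, and let $P$ be an integer with $1\le P\le B$ and*
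$$\kappa P\ \ge\ C_1k\,\Phi_s\!\left(2+\frac{\log n}{P\log B}\right). \tag{2}$$
*Then with probability at least $0.9$, the tuned algorithm has service cost at most $B^{O(P)}(OPT+f_0)$.*

We first prove a counting lemma for sorted lists. We then show that it applies once $f$ is large, and that successive phases use essentially disjoint ranges of scales. Constants hidden in this appendix are absolute and independent of $C_1$. Taking $C_1$ large makes $B$ large.

### B.1 A counting lemma

**Lemma 5.** *Let $s\in\{1,3\}$ and $L\ge2$. Elements are inserted one at a time into a sorted list. Of these, $e$ are special and the others are ordinary. Each ordinary element $x$ has numbers $a(x)\in[1,L]$ and $u(x)\in[0,L]$, and $u$ is nondecreasing along the list. Suppose that whenever an ordinary $x$ is inserted, every ordinary $y$ among its $s$ nearest neighbors on each side satisfies*
$$a(y)\ \ge\ \tfrac32a(x)-|u(x)-u(y)| . \tag{3}$$
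*Then the final list has $O((e+1)\Phi_s(L))$ elements.*

*Proof.* Put $J=\lceil\log_{3/2}(5L)\rceil$ and $\omega=\frac32(1-1/J)>1$. For $j\le J$ we have $\omega^j\ge(3/2)^j/4$, so $\omega^J>L$.

Let $V_j$ consist of the special elements and the ordinary elements with $a(x)\ge\omega^j$. Then $V_0$ is the whole list and $|V_J|=e$. Put $d_j=3\omega^j/(2J)$.

Take two consecutive members $x,x'$ of $V_j\setminus V_{j+1}$ with $|u(x)-u(x')|\le d_j$, and suppose that $x$ was inserted later. Consider its $s$ nearest neighbors in the direction of $x'$ at that time. Each of them that is not beyond $x'$ belongs to $V_{j+1}$. Indeed, it is either special or, by (3), has
$$a\ \ge\ \tfrac32\omega^j-d_j=\omega^{j+1}.$$
Hence $x'$ is not among these neighbors, and at least $s$ members of $V_{j+1}$ lie between $x$ and $x'$.

At most $L/d_j$ consecutive pairs differ in $u$ by more than $d_j$. Therefore, for $j<J$,
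$$|V_j|\le\Big(1+\frac1s\Big)|V_{j+1}|+1+\frac L{d_j}\le\Big(1+\frac1s\Big)|V_{j+1}|+8LJ\Big(\frac23\Big)^j .$$
Unrolling the recurrence gives
$$|V_0|\le e\Big(1+\frac1s\Big)^J+8LJ\sum_{j<J}\Big(\frac{2(s+1)}{3s}\Big)^j .$$
For $s=1$, use $2^J=O(L^\gamma)$ and $(4/3)^J=O(L^{\gamma-1})$. For $s=3$, we have $(4/3)^J=O(L)$, and the geometric series has ratio $8/9$. □

### B.2 The projection

Put $Z=OPT+f_0$ and $R=B^P$. Fix an optimal set of centers. For a location $x$, let $c(x)$ be the center whose projection is nearest to $p(x)$, breaking ties to the left. Define
$$r(x)=\|x-c(x)\|,\qquad t(x)=|p(x)-p(c(x))|,\qquad v(x)=\min_c\|x-c\| .$$
The *zone* of $c$ is the set of $x$ with $c(x)=c$. It is the preimage of an interval under $p$, and $p(c)$ divides it into two *half-zones*. Ratios with numerator zero are read as zero.

**Lemma 6.** *With probability at least $0.97$ over $g$, the following hold.*

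1. *$\|c-c'\|\le B^2|p(c)-p(c')|$ for all centers $c,c'$.*
2. *$|p(x)-p(c)|\le B\|x-c\|$ for all stream points $x$ and centers $c$.*
3. *$\sum_xv(x)^3/t(x)\le B\cdot OPT$, where the sum is over the stream.*

*Proof.* The inner product of $g$ with a unit vector has density at most $2$. In the uniform case this follows from Ball's theorem that every hyperplane section of the unit cube has volume at most $\sqrt2$ [2]. Hence part 1 fails with probability at most $2k^2/B^2$.

Part 2 always holds in the uniform case. In the Gaussian case it fails with probability at most $2nke^{-B^2/2}$. For large $C_1$, parts 1 and 2 together fail with probability at most $0.01$.

For part 3, a union bound over the centers gives $\Pr[v(x)/t(x)>y]\le4k/y$. With probability at least $0.99$, all these ratios are at most $400kn$. Each ratio, truncated at that value, has expectation at most $1+4k\ln(400kn)\le B/100$. Now apply Markov's inequality, using $\sum_xv(x)^2=OPT$. □

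Fix such a $g$. Let $X$ be a nonempty set of stream points with centroid $y$, and let $d(X,c)$ be the root mean square distance from $X$ to a center $c$. Then
$$|p(y)-p(c)|\le B\,d(X,c),\qquad r(y)\le3B^3d(X,c). \tag{4}$$
The first inequality follows by averaging part 2. It implies $|p(c(y))-p(c)|\le2B\,d(X,c)$. The second then follows from part 1 and $\|y-c\|\le d(X,c)$.

For a single stream point, (4) gives $r(x)\le3B^3v(x)$. Consequently
$$r(x)\le3B^3\sqrt Z,\qquad\sum_x\Big(r(x)^2+\frac{r(x)^3}{t(x)}\Big)\le28B^{10}Z . \tag{5}$$

### B.3 Late phases

Let $f_1<\dots<f_P$ be the first $P$ values $f_0\beta^j$ that are at least $R^{14}Z$. Then $f_P\le R^{28}Z$. We call the corresponding phases *late*, and number them $1,\dots,P$. Statements about them refer to those that the run reaches.

We bound the service cost as in [11, 13]. Moving facilities to centroids cannot increase it, and assigning an item increases it by exactly $w\delta$. The expected increase due to an item is at most $f$ times its opening probability. A phase thus adds at most $(\kappa+1)f\le Bf$ in expectation.

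It follows that the service cost $S$ at the start of a phase with cost $f$ has expectation at most $2Bf/\beta$, counting $S$ as zero if the phase is not reached. By Markov's inequality, with probability at least $1-2/B$, every late phase starts with
$$S\le B^3f/\beta . \tag{6}$$

Assume (6), and consider an old item $y$ with weight $w$ and group $X$. Let $c$ be the center closest to $y$. The squared triangle inequality gives $w\|y-c\|^2\le2S+2\,OPT$, so $w\,d(X,c)^2\le3S+2\,OPT$. By (4), (6) and $Z\le f/\beta$,
$$w\,r(y)^2\le27B^6(S+Z)\le54f/B^5 . \tag{7}$$

Call an opening in a late phase *accidental* in any of the following cases.

- **(A1)** The item is old and $w\delta\le f/B^3$.
- **(A2)** The item is a stream point $x$ and $\delta\le4R^2\big(r(x)^2+r(x)^3/t(x)\big)$.
- **(A3)** For some center $c$ and integer $0\le j\le\lceil\log_4n\rceil$, the item is one of the first $4^j$ stream points within distance $2^{-j}\sqrt Z$ of $c$, and $\delta\le4^{-j}Z$.

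Summing opening probabilities and using (5), the probability that any accidental opening occurs is at most
$$\frac{P(\kappa+1)}{B^3}+\frac{112R^2B^{10}}{R^{14}}+\frac{k(2+\log n)}{R^{14}}=O(1/B).$$
Assume from now on that none occurs.

Suppose that a stream point $x$ opens in a late phase. By (A2), $r(x)<\sqrt\delta/2$. Every candidate $y$ of $x$ in the same zone has $\sqrt\delta\le r(x)+r(y)$, and hence
$$r(y)\ge\sqrt\delta/2 . \tag{8}$$

**Lemma 7.** *In a late phase, at most one old item opens in each zone.*

*Proof.* A second such item $x$ would have a candidate $y$ in the same zone. This candidate is an old item inserted earlier, so their weights at insertion satisfy $w_y\ge w_x$. By (7),
$$w_x\delta\le2w_xr(x)^2+2w_yr(y)^2\le216f/B^5 .$$
The opening would be accidental by (A1). □

### B.4 Scales are used up

Fix a center $c$. Let $j_i$ be the largest $j\ge0$ such that a stream point in its zone opens with $\delta\le4^{-j}Z$ in one of the late phases $1,\dots,i$. Put $j_i=0$ if there is no such $j$, and put $j_0=0$. Let $\rho_i=2^{-j_i}\sqrt Z$.

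A point that opens with $\delta\le4^{-j}Z$ is within $2^{-j}\sqrt Z$ of $c$. Since (A3) does not occur, we obtain three facts.

- The scales satisfy $\sqrt Z=\rho_0\ge\rho_1\ge\dots\ge\rho_P\ge\sqrt{Z/n}$.
- Every stream point that opens in the zone in phase $i$ has $\sqrt\delta>\rho_i/2$.
- If $j_i\ge1$, at least $Z/\rho_i^2$ points within $\rho_i$ of $c$ have been read by the end of phase $i$.

**Lemma 8.** *Every stream point $x$ that opens in the zone of $c$ in late phase $i$ satisfies $r(x)\le R^{O(1)}\rho_{i-1}$.*

*Proof.* If $j_{i-1}=0$, use (5). Otherwise put $\rho=\rho_{i-1}$ and $M=Z/(B\rho^2)$. Write $\lesssim$ for inequality up to a factor $R^{O(1)}$. We have $S\le f\lesssim Z$, so $\sqrt{f/M}\lesssim\rho$.

Call an old item *heavy* if its weight is at least $M$. By (7), every heavy item has $r\lesssim\rho$.

One of the $\kappa+1\le B$ groups at the start of the phase contains at least $M$ points within $\rho$ of $c$. Its item is heavy and lies within $\rho+\sqrt{S/M}$ of $c$. This item either opens or joins a facility within distance $\sqrt{f/M}$. In the second case that facility was inserted earlier, so it is also heavy. Either way, some heavy item $y^*$ opens with $\|y^*-c\|\lesssim\rho$.

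The original group $X^*$ of $y^*$ has $d(X^*,c)^2\le S/M+\|y^*-c\|^2\lesssim\rho^2$. By (4), $|p(c(y^*))-p(c)|\lesssim\rho$.

Let $I$ be the union of the consecutive zones from that of $c$ to that of $y^*$. By Lemma 6, their centers have mutual distances $\lesssim\rho$. Choose $\bar r\lesssim\rho$ that bounds these distances and also bounds $r$ on all heavy items.

Suppose that $x$ is the first item of the phase to open in $I$ with $r(x)>\bar r$. It is not a heavy item, so it is processed after $y^*$. Since $I$ projects to an interval, $x$ has a candidate $y$ in $I$, and $r(y)\le\bar r$. Therefore
$$\delta\le\big(r(x)+\|c(x)-c(y)\|+r(y)\big)^2\le9r(x)^2 .$$
If $x$ is old, its opening is accidental by (7) and (A1). If it is a stream point, its opening is accidental by (A2). So no such $x$ exists. □

**Lemma 9.** *Late phase $i$ opens $O(\Phi_s(L_i))$ facilities in the zone of $c$, where $L_i=2+\log_R(\rho_{i-1}/\rho_i)$.*

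*Proof.* Consider one half-zone, and list its facilities by increasing $t$. Old items are special and stream points are ordinary. By Lemma 7, at most one element is special.

Put $r_0=\rho_i/(4R)$. For an ordinary element $x$, define
$$\ell(x)=\log_R\max\Big(1,\frac{r(x)}{r_0}\Big),\qquad u(x)=\log_R\max\Big(1,\frac{t(x)}{r_0}\Big),\qquad a(x)=\ell(x)-u(x)+2 .$$
Lemma 8 gives $\ell(x)=O(L_i)$. Part 2 of Lemma 6 gives $u(x)\le\ell(x)+1$. Thus $a(x)\ge1$, both $a$ and $u$ are $O(L_i)$, and $u$ is nondecreasing along the list.

Let $y$ be an ordinary element among the $s$ nearest on either side when $x$ opens. Then $y$ is a candidate of $x$. By (8), (A2) and $\sqrt\delta>\rho_i/2$,
$$r(y)^2\ge R^2\,\frac{r(x)^3}{t(x)}\qquad\text{and}\qquad r(y)\ge Rr_0 .$$
Use the first inequality if $r(x)\ge r_0$, and the second otherwise. In both cases,
$$2\ell(y)\ge2+3\ell(x)-u(x).$$
This rearranges to $a(y)\ge\frac32a(x)+u(x)-u(y)$, which implies (3). Apply Lemma 5 to each half-zone. □

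### B.5 Completing the proof

*Proof of Proposition 1.* Put $L=2+\log_Rn$. For each center, the numbers $x_i=\log_R(\rho_{i-1}/\rho_i)$ are nonnegative and sum to at most $L$. Since $\Phi_s(x)/x$ is increasing for $x\ge2$,
$$\Phi_s(2+x_i)=O\big(1+x_i\,\Phi_s(L)/L\big).$$
By Lemma 9, the late phases together open $O\big(k(P+\Phi_s(L))\big)$ facilities.

For large $C_1$, the assumptions $\kappa\ge C_1k$ and (2) make this at most $\kappa P$. Ending all $P$ late phases would take $P(\kappa+1)$ openings. Hence the run finishes with $f\le f_P$.

The phases with $f\le f_P$ add at most $2Bf_P$ to the service cost in expectation. With probability at least $0.99$, they add at most $200BR^{28}Z=B^{O(P)}Z$. The total failure probability is at most $0.04+O(1/B)\le0.1$. □

*Proof of Theorem 2.* Since $\log(2+\log n)\le\log B$,
$$\Phi_1\Big(2+\frac{\log n}{P\log B}\Big)=O\big(1+(\log n/P)^\gamma\big).$$
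Take $P=\lceil C_2Q\rceil$ for a large constant $C_2$. Then $(\kappa/k)P\ge C_2(\log n/P)^\gamma$. If $C$ is large enough compared with $C_1$ and $C_2$, both (2) and $P\le B$ hold. Proposition 1 gives the theorem. □

## C Proof of Theorem 3

Again using $\log(2+\log n)\le\log B$, for every $P\ge1$ we have
$$\Phi_3\Big(2+\frac{\log n}{P\log B}\Big)=O(\log n).$$
Since $\kappa\ge k\log n$, condition (2) holds when $P$ is a sufficiently large constant. Take $C\ge\max(C_1,P)$ and apply Proposition 1. □

## D Further Modifications

### D.1 Consolidating in sorted order

Keep $s=1$ and $\beta=B^{14}$, but insert the old items in order of their projections. If $Ck(\log n)^{\gamma+1}\le\kappa\le n$ for a large constant $C$, the service cost is still $B^{O(1)}(OPT+f_0)$ with probability at least $0.9$.

To see this, follow Appendix B with $P=1$. Lemma 8 then follows directly from (5), so the order is used only in Lemma 7.

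Let $y$ and $x$ be consecutive old items that open in a zone. Then $y$ is a candidate of $x$. If $w_x\le2w_y$, inequality (7) gives $w_x\delta\le324f/B^5$, and the opening is accidental. The weights therefore more than double each time, so at most $1+\log n$ old items open in a zone. Lemma 5 with $e\le1+\log n$ bounds the number of facilities in the late phase by $O(k(\log n)^{\gamma+1})$.

### D.2 Separable inputs

An input is $\sigma$-separable [12] if its optimal cost with $k$ centers is at most $\sigma^2$ times its optimal cost with $k-1$ centers. With exact search, ball k-means gives ratio $1+O(\sigma^2)$ on such inputs [3, 13]. Separability does not help the projection variant.

Before stage 6 in Appendix A, add $k-3G-4$ sites of one point each, and give each its own center. The proof of Theorem 1 is unchanged.

Now consider the $k$ locations consisting of the anchors, one point from each of stages 2 and 4, the added points, $z$ and $q$. With $k-1$ centers, two of these locations share a center, at cost at least $F_3/200$. By Lemma 1, the hard input is $\sigma$-separable with $\sigma^2=600\kappa^32^{-P}$, which tends to zero.
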